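\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\ross}{\textsc{ross}}
\newcommand{\pars}{\textsc{pars}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\mathrm{CR}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Competitive Ratio of Deadline Scheduling on Spot Instances with Boundedly Many On-Demand Launches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A job of length $L$ must finish by time $D>L$ on spot instances, whose availability is fixed by an oblivious adversary, and on-demand instances, which cost $K>1$ times as much. Bhuyan, Bhatia, Kodialam and Lakshman recently stated that the optimal randomized competitive ratio is $\sqrt K$ for loose deadlines and linear in $K$ for tight ones. We show that both values can be beaten. In their model without switching delays, we determine the optimal ratio in closed form for all $K$, $L$ and $D$. The optimum is an infimum over schedulers whose expected number of on-demand launches has some finite bound; without such a bound the problem is trivial. The ratio is $(1+\sqrt K)/2$ when $D\ge 2L$, and it is $\Theta(\sqrt K)$ for every fixed $D/L>1$. We also allow an unbilled changeover delay and drop the launch bound. For $D\ge2L$, the optimal ratio then tends to $(1+\sqrt K)/2$ as the delay tends to zero.
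\end{abstract}

\section{Introduction}

Cloud providers sell spare capacity as spot instances, which are cheap but can be withdrawn at any moment. A job without a deadline can wait out each outage. A job with a hard deadline must sometimes pay the full on-demand price, and must decide when to do so without knowing how much spot capacity is still to come.

Wu et al.~\cite{wu} studied this decision through competitive analysis. They showed that deterministic schedulers lose a factor of essentially $K$, the ratio of the two prices, and that randomization helps. The best guarantee we know of is stated by Bhuyan, Bhatia, Kodialam and Lakshman~\cite{ross} for their scheduler \ross{}. For a job of length $L$ and deadline $D$, their Theorem~2 gives the ratio
\begin{equation}\label{eq:B}
B=\max\Big\{\sqrt K,\ 1+(K-1)\Big(2-\frac DL\Big)\Big\},
\end{equation}
and their Theorem~3 states that no online scheduler does better.

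The argument for that lower bound fixes in advance the probability of renting on-demand at each time. A scheduler can instead adjust this probability to the outages it has met. We use this freedom in \pars{} (Potential-Adjusted Randomized Scheduler). It cuts time into short blocks, rents on-demand for a randomly placed fraction of each block, and reads that fraction off a potential function.

\smallskip
\noindent\textit{Main Contributions:} Write $k=K-1$ and $S=D-L>0$. Call the deadline \emph{loose} if $S\ge L$, \emph{critical} if $L/S>k+4L/D$, and \emph{moderate} otherwise. Define
\begin{equation}\label{eq:rho}
\rho=\begin{cases}
\dfrac{1+\sqrt K}{2}&\text{loose},\\[2ex]
\dfrac12+\dfrac12\sqrt{1+\dfrac{kD^2}{4LS}}&\text{moderate},\\[2.5ex]
\left(\dfrac{L+kD}{L\sqrt K+k\sqrt{DS}}\right)^{2}&\text{critical}.
\end{cases}
\end{equation}
All results are against an oblivious adversary. The first three assume no switching delay, as in the analysis of~\cite{ross}.
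\begin{itemize}
\item \textbf{A better scheduler.} For every integer $N\ge4$, \pars{} always meets the deadline, launches fewer than $2N$ on-demand instances, and has ratio at most $\rho(1+21k/\sqrt N)$ (Theorem~\ref{thm:upper}).

\item \textbf{A matching lower bound.} If a scheduler's expected number of on-demand launches is bounded over all traces, its ratio is at least $\rho$, however large that bound is (Theorem~\ref{thm:lower}). Some restriction of this kind is necessary (Proposition~\ref{prop:det}).

\item \textbf{Improvement at every deadline.} We have $\rho<B$ whenever $K>1$ and $D>L$ (Corollary~\ref{cor}), so Theorem~3 of~\cite{ross} does not hold. For loose deadlines the excess over the offline cost is halved. For fixed $1<D/L<2$ the ratio drops from $\Theta(K)$ to $\Theta(\sqrt K)$.

\item \textbf{Changeover delays.} Suppose each launch takes time $d$, for the offline optimum too, and launches are unrestricted. If this time is not billed and $D\ge2L$, the optimal ratio tends to $(1+\sqrt K)/2$ as $d\to0$. For most shorter deadlines and for billed delays we give bounds that are not exact (Theorem~\ref{thm:delay}).
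\end{itemize}

\section{Related Work}

Earlier work on mixing the two instance types learned bidding and allocation policies under fluctuating prices~\cite{menache}. Wu et al.~\cite{wu} moved to fixed prices with uncertain availability and a changeover delay. Besides the deterministic lower bound, they gave a random mixture of two sliced greedy schedules whose ratio is about $(K+1)/2$ when $D\ge2L$. \ross{}~\cite{ross} is the closest work to ours. Other recent papers treat stochastic streams of jobs~\cite{opp} and multiple regions~\cite{nomad}. Deadline problems with switching costs, where the uncertainty lies in the price, are studied in~\cite{opr,ocs}.

We borrow several ideas. The randomly placed on-demand interval comes from~\cite{ross}, and slicing the horizon from~\cite{wu}. Our lower bound refines the two adversary strategies of~\cite{ross}, one that leaves the offline optimum entirely on spot and one that makes it buy a little on-demand time. Spending just enough to survive the worst continuation is the threat-based principle of one-way trading~\cite{elyaniv}. Acting along the gradient of a potential is standard in online learning~\cite{cbl}, and our outage estimate is the importance weighting used for adversarial bandits~\cite{auer}.

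\section{System Model}

A \emph{trace} is a right-continuous function $a:[0,D)\to\{0,1\}$ with finitely many jumps, chosen before the scheduler tosses its coins. A spot instance can run at time $t$ exactly when $a(t)=1$, at price $1$. An on-demand instance can always run, at price $K$. The scheduler runs at most one instance at a time, and both types work at unit rate.

At time $t$ the scheduler may use its coins and the trace on $[0,t]$. It must complete $L$ units of work by time $D$ for every trace and every outcome of the coins. Its on-demand time is a finite union of intervals, and each maximal interval counts as one \emph{launch}. As in~\cite{ross}, \emph{spot mode} means running on spot when it is available and idling when it is not.

\subsection{Competitive Analysis}
Let $U$ be the total outage time of the trace and $Y$ the scheduler's total on-demand time. Spot is available for $D-U$ time units, so
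\begin{equation}\label{eq:cost}
\mathrm{Cost}_{\alg}=L+kY,\quad \mathrm{Cost}_{\opt}=L+k(U-S)^+,
\end{equation}
where \opt{} is the offline optimum.
\begin{definition}
The competitive ratio $\CR_{\alg}$ is the supremum over traces of $\E[\mathrm{Cost}_{\alg}]/\mathrm{Cost}_{\opt}$.
\end{definition}

\subsection{Slack}
If $\phi(t)$ is the work done by time $t$, the \emph{slack} is $s(t)=(D-t)-(L-\phi(t))$. It starts at $S$, falls at unit rate while the job makes no progress, and is otherwise constant. The model of~\cite{ross} commits a scheduler to on-demand once its slack vanishes during an outage. Our schedulers keep their slack positive, and our lower bounds do not use this rule. The results therefore hold with or without it.

\subsection{Launch Bounds and the Need for Randomness}
The delay-free model treats switching time as negligible. This is justified when the number of switches stays bounded, and we make that condition explicit.
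\begin{definition}
A scheduler is \emph{launch-bounded} if, for some finite $M$ that may depend on $K,L,D$, its expected number of launches is at most $M$ on every trace.
\end{definition}
The three-phase schedulers analyzed in the proof of Theorem~2 of~\cite{ross} are launch-bounded. The next statement shows that this class supports the known deterministic lower bound, while the unrestricted class does not. Part~(b) is the argument of~\cite{wu,ross}.
\begin{proposition}\label{prop:det}
(a) Without a launch bound, deterministic schedulers achieve ratios arbitrarily close to $1$. (b) Every deterministic launch-bounded scheduler has ratio $K$.
\end{proposition}

\section{Potential-Adjusted Randomized Scheduling}

Put $S_0=\min\{S,L\}$ and $D_0=L+S_0$. For $c\ge1$ define
\begin{equation}\label{eq:R}
R(c)=\begin{cases}
D_0^2/(16cS_0)&D_0\le4cS_0,\\
\big(\sqrt{D_0}-\sqrt{cS_0}\big)^2&D_0\ge4cS_0.
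\end{cases}
\end{equation}
Lemma~\ref{lem:root} shows that $\rho$ is the unique $c>1$ with $(c-1)L=kR(c)$. By \eqref{eq:cost}, it therefore suffices to keep $\E Y$ below roughly $R(\rho)+\rho(U-S)^+$.

Set $c=\rho$. The scheduler tracks the time left $T=D-t$, its own slack $s$, and an estimate $\theta$ of how much further outage \opt{} can absorb at no cost. For $T,s,\theta>0$ let $z=T-4cs+4c\theta$, and define the potential and its derivative in $T$:
\begin{align}
\Psi(T,s,\theta)&=\begin{cases}
T-2\sqrt{csT}+c\theta&T\ge4cs,\\
(z^+)^2/(16c\theta)&T\le4cs,
\end{cases}\label{eq:Psi}\\
p(T,s,\theta)&=\begin{cases}
1-\sqrt{cs/T}&T\ge4cs,\\
z^+/(8c\theta)&T\le4cs.
\end{cases}\label{eq:p}
\end{align}
The potential is a reserve of on-demand time. If a fraction $p$ of the time is spent on-demand, then to first order the reserve falls by exactly the amount spent, whether or not spot is available. Once $\theta$ stops decreasing, each further unit of outage causes a deficit of at most $c$, which is charged to \opt{}.

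\pars{} (Algorithm~\ref{alg:pars}) has three phases.
\begin{enumerate}
\item \textbf{Waiting.} It stays in spot mode until its slack is $S_0$. This phase is empty if $D\le2L$.
\item \textbf{Randomized blocks.} In each block of length $h$ it rents on-demand on a random cyclic interval of length $ph$. It estimates the block's outage time from its own idle time, so it never needs to observe spot availability while on-demand.
\item \textbf{Completion.} When too little time or slack remains for another block, it finishes on-demand.
\end{enumerate}

\begin{algorithm}[t]
\caption{\pars{} (halts as soon as the job is complete)}\label{alg:pars}
\begin{algorithmic}[1]
\State \textbf{Input:} $K,L,D$ and an integer $N\ge4$
\State $c\gets\rho$, $h\gets D_0/N$, $\eta\gets h\sqrt N$, $\hat U\gets0$
\State Use spot mode until the slack equals $S_0$
\Loop
\State $t\gets$ current time, $T\gets D-t$, $s\gets s(t)$
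\State $\theta\gets\eta+(S_0-\hat U)^+$, $p\gets p(T,s,\theta)$
\If{$T<2h$ or $s<2(1-p)h$}
\State Finish the job on-demand
\EndIf
\State Draw $\omega$ uniformly from $[0,h)$
\State At time $t+v$, $0\le v<h$, use on-demand if $(v-\omega)\bmod h<ph$, and spot mode otherwise
\State $x\gets$ idle time in this block
\State $\hat u\gets x/(1-p)$, $\hat U\gets\hat U+\hat u$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $K>1$, $D>L>0$ and $N\ge4$. In the delay-free model, \pars{} always meets the deadline, makes fewer than $2N$ launches, and satisfies
\[
\CR_{\pars}\le\rho\Big(1+\frac{21(K-1)}{\sqrt N}\Big).
\]
\end{theorem}

Repeating the random choice matters, because one random interval can miss every outage. Take $D=\frac{1+2\sqrt K}{1+\sqrt K}L$. Here \ross{} needs no warm-up and places one interval of length $L/(1+\sqrt K)$ in $[0,L]$. Let the only outage start at $L/2$ and last slightly longer than $S$, so that \opt{} pays arbitrarily close to $L$. A uniformly placed interval ends before $L/2$ with probability $(\sqrt K-1)/(2\sqrt K)$. In that event \ross{} exhausts its slack and runs half the job on-demand. With uniform placement its ratio is thus at least $(K-\sqrt K)/4$, which exceeds $\sqrt K$ for $K>25$. The analysis in~\cite{ross} evaluates the slack at the \emph{mean} progress and so misses this event. We use no result of~\cite{ross}, and compare with its stated bound \eqref{eq:B}.

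\subsection{Optimality of \pars{}}
The lower bound allows the scheduler to observe availability at all times and to react instantly.
\begin{theorem}\label{thm:lower}
Let $K>1$ and $D>L>0$. In the delay-free model, every launch-bounded randomized scheduler has competitive ratio at least $\rho$.
\end{theorem}

\begin{corollary}\label{cor}
The infimum of the competitive ratios of launch-bounded schedulers is exactly $\rho$, and $\rho<B$. For fixed $D>L$, as $K\to\infty$,
\[
\rho=(1+o(1))\frac{D_0}{4\sqrt{LS_0}}\sqrt K .
\]
\end{corollary}

\subsection{Changeover Delays}
Following~\cite{wu}, suppose now that every newly started instance of either type does no work for its first $d$ time units, where $0<d<S$. A spot instance is lost when an outage begins. The offline optimum obeys the same rules. Let $\CR_d$ be the infimum of the ratios of \emph{all} randomized schedulers in this model, with no launch bound.
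\begin{theorem}\label{thm:delay}
Fix $K>1$ and $D>L>0$, and suppose changeover time is not billed.
\begin{enumerate}
\item[(a)] $\limsup_{d\to0}\CR_d\le\rho$.
\item[(b)] If $S>L/(1+\sqrt K)$, then $\liminf_{d\to0}\CR_d\ge(1+\sqrt K)/2$.
\end{enumerate}
In particular, $\CR_d\to(1+\sqrt K)/2$ when $D\ge2L$. If changeover time is billed at the instance's price, then (a) holds with $S/L$ added to its right side, and (b) holds with $1/(4\sqrt K)$ subtracted.
\end{theorem}

\section{Numerical Comparison}
Table~\ref{tab} evaluates \eqref{eq:B} and \eqref{eq:rho}. These are worst-case values, and we have not run experiments on cloud traces. \pars{} approaches $\rho$ as $N$ grows. The constant in Theorem~\ref{thm:upper} is not optimized, so the theorem certifies values near the table only for large $N$.

\begin{table}[h]
\centering
\caption{The bound $B$ stated in~\cite{ross} and the optimal ratio $\rho$}\label{tab}
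\begin{tabular}{c|cc|cc|cc}
&\multicolumn{2}{c|}{$K=4$}&\multicolumn{2}{c|}{$K=10$}&\multicolumn{2}{c}{$K=100$}\\
$D/L$&$B$&$\rho$&$B$&$\rho$&$B$&$\rho$\\\hline
$1.1$&3.70&2.06&9.10&3.16&90.10&9.17\\
$1.25$&3.25&1.69&7.75&2.44&75.25&6.74\\
$1.5$&2.50&1.55&5.50&2.17&50.50&5.80\\
$\ge2$&2.00&1.50&3.16&2.08&10.00&5.50
\end{tabular}
\end{table}

\section{Proofs}

Two of the proofs divide $[0,D)$ into half-open \emph{cells} of length at most $\varepsilon$. For a cell $C=[t,t')$, let $Y_C$ be the on-demand time in $C$. Let $\xi_C=1$ if $t>0$ and the scheduler is on-demand throughout $(t-\gamma,t)$ for some $\gamma>0$, and let $\xi_C=0$ otherwise. Then $\xi_C$ depends only on the coins and the trace before $t$. Moreover,
\begin{equation}\label{eq:cell}
Y_C=\xi_C|C|
\end{equation}
unless $C$ contains an endpoint of an on-demand interval. Each launch creates at most two such exceptional cells.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:det}}]
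(a) Fix $0<\gamma<S$. Use spot whenever it is available. Idle through the first $S-\gamma$ units of outage and use on-demand in all later outage time. The slack stays at least $\gamma$ and $Y\le(U-S)^++\gamma$, so the ratio is at most $1+k\gamma/L$.

(b) Build the trace cell by cell, making $C$ available exactly when $\xi_C=1$. Outside at most $2M$ cells, spot is available exactly when the scheduler is on-demand. Hence $Y\ge L-2M\varepsilon$, while spot is available for at least $L-4M\varepsilon$ time units. Let $\varepsilon\to0$. No scheduler has ratio above $K$, by \eqref{eq:cost}.
\end{proof}

\begin{lemma}\label{lem:root}
On $[1,\infty)$ the function $F(c)=(c-1)L-kR(c)$ is continuous and strictly increasing. Its unique zero is $\rho$, and $\rho>1$.
\end{lemma}
\begin{proof}
Both branches of \eqref{eq:R} are positive and decreasing on their ranges, and they equal $D_0/4$ where they meet. So $F$ is continuous and strictly increasing, with $F(1)<0$ and $F(c)\to\infty$. Let $c>1$ be its zero.

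We have $D_0>4cS_0$ exactly when $c_0=D_0/(4S_0)$ satisfies $c_0>1$ and $F(c_0)>0$. Together these say $(c_0-1)L>kD_0/4$. This forces $S<L$, and it rearranges to the definition of a critical deadline. (That definition also forces $S<L$.)

For other deadlines, $c(c-1)=kD_0^2/(16LS_0)$, which gives the first two lines of \eqref{eq:rho}. For a critical deadline, $w=c^{-1/2}$ satisfies
\[
(L+kD)w^2-2k\sqrt{DS}\,w-(L-kS)=0 .
\]
The roots are $(k\sqrt{DS}\pm L\sqrt K)/(L+kD)$. The smaller is below $\sqrt{S/D}$, whereas $w>2\sqrt{S/D}$. The larger gives the third line of \eqref{eq:rho}.
\end{proof}

We next record the properties of $\Psi$. It is nonnegative, and $0\le p<1$. Let $\mu=c/(1-p)$ if $T\ge4cs$, and $\mu=4cp$ otherwise. Differentiating \eqref{eq:Psi} gives
\begin{equation}\label{eq:grad}
\nabla\Psi=\big(p,\,-\mu,\,(1-p)\mu\big),\qquad 0\le(1-p)\mu\le c .
\end{equation}
On the plane $T=4cs$, both formulas have value $c\theta$ and gradient $(\frac12,-2c,c)$. On the plane $z=0$, the value and gradient vanish. So $\Psi$ is continuously differentiable. Also $\Psi(D_0,S_0,S_0)=R(c)$.

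If the job ends inside a block, we complete that block in the analysis. That is, $x$ is the outage time in the spot-mode part of the whole block, and the variables are updated as usual. Every block then has $0\le x\le(1-p)h\le s/2$ and $0\le\hat u\le h$. It changes $(T,s,\theta)$ into
\[
(T',s',\theta')=(T-h,\ s-x,\ \theta-\delta),
\]
where $0\le\delta\le\hat u$ and $\theta'\ge\eta$.

\begin{lemma}\label{lem:step}
For every block and every outcome of the coins,
\begin{multline*}
ph+\Psi(T',s',\theta')\le\Psi(T,s,\theta)+c(\hat u-\delta)\\
+\frac{2ch^2}{\eta}+\sqrt2\,ch\ln\frac{s}{s'}+\frac h4\ln\frac T{T'} .
\end{multline*}
\end{lemma}
\begin{proof}
For $\tau\in[0,1]$ put $(\tilde T,\tilde s,\tilde\theta)=(T-\tau h,s-\tau x,\theta-\tau\delta)$ and $f(\tau)=\Psi(\tilde T,\tilde s,\tilde\theta)$. The segment splits into at most three pieces, on each of which one smooth formula for $\Psi$ applies. Since $f$ is continuously differentiable,
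\[
f(1)=f(0)+f'(0)+\int_0^1(1-\tau)f''(\tau)\,d\tau .
\]
By \eqref{eq:grad} and $x=(1-p)\hat u$,
\[
f'(0)=-ph+(1-p)\mu(\hat u-\delta)\le-ph+c(\hat u-\delta).
\]

Consider a piece with $\tilde T\ge4c\tilde s$. There
\[
f''=\frac{\sqrt{c\tilde s\tilde T}}2\Big(\frac h{\tilde T}-\frac x{\tilde s}\Big)^2
\le\frac{\sqrt{c\tilde s\tilde T}}2\Big(\frac{h^2}{\tilde T^2}+\frac{x^2}{\tilde s^2}\Big).
\]
Both cases of \eqref{eq:p} give $1-p\le2\sqrt{cs/T}$. As $s\le2\tilde s$ and $T\ge\tilde T$, we get $x\le2h(2c\tilde s/\tilde T)^{1/2}$. Apply this to one factor $x$, and use $(c\tilde s\tilde T)^{1/2}\le\tilde T/2$ in the first term:
\[
f''\le\frac{h^2}{4\tilde T}+\sqrt2\,ch\,\frac x{\tilde s}.
\]

On the other pieces let $\tilde z=\tilde T-4c\tilde s+4c\tilde\theta\le4c\tilde\theta$. Where $\tilde z\le0$ we have $f''=0$. Where $\tilde z\ge0$,
\[
f''=\frac{\big(4cx-h-(4c-\tilde z/\tilde\theta)\delta\big)^2}{8c\tilde\theta}
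\le\frac{(5ch)^2}{8c\eta}\le\frac{4ch^2}{\eta}.
\]
So $f''$ is at most the sum of the two bounds on every piece. The lemma follows from $\int_0^1(1-\tau)\,d\tau=\frac12$, $\int_0^1(h/\tilde T)\,d\tau=\ln(T/T')$ and $\int_0^1(x/\tilde s)\,d\tau=\ln(s/s')$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
\emph{Feasibility.} If the job ends while waiting, then $Y=0$ and there is nothing to prove. Otherwise the block phase starts with $s=S_0$ and $T\le D_0=Nh$. A block uses at most half the slack, so the slack stays positive and the deadline is met. A block requires $T\ge2h$, so there are $n\le N-1$ blocks. Each has at most two launches, and the completion phase has at most one.

\emph{The two ends.} By \eqref{eq:grad}, the initial potential is at most
\[
\Psi(D_0,S_0,S_0+\eta)\le R(c)+c\eta .
\]
If the completion phase is reached, it uses $T-s\le T$ units of on-demand time. We claim that at that moment
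\begin{equation}\label{eq:end}
T\le\Psi(T,s,\theta)+8ch .
\end{equation}
This is clear if $T<2h$, so suppose $s<2(1-p)h$. If $T\le4cs$, then $T<8ch$. If $T\ge4cs$, then $T-\Psi\le2\sqrt{csT}=2cs/(1-p)<4ch$. This proves \eqref{eq:end}. If the job ends inside a block, we use $\Psi\ge0$ instead.

\emph{Summing over blocks.} In any block, either $1-p\ge\frac12$ or $(1-p)^2=cs/T\ge2(1-p)/N$. In both cases $1-p\ge2/N$. So after the last block $s'\ge s/2\ge(1-p)h\ge2h/N$, and also $T'\ge h$. The logarithmic terms of Lemma~\ref{lem:step} therefore telescope to at most
\[
\big(2\sqrt2\,c+\tfrac14\big)h\ln N\le3ch\sqrt N,
\]
where we used $\ln N\le(2/e)\sqrt N$. The terms $2ch^2/\eta$ total at most $2ch\sqrt N$. By the definition of $\theta$, the terms $\hat u-\delta$ total $(\hat U-S_0)^+$, where $\hat U$ now denotes the final value. Finally, $c\eta=ch\sqrt N$ and $8ch\le4ch\sqrt N$. Hence, for every outcome of the coins,
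\begin{equation}\label{eq:path}
Y\le R(c)+c(\hat U-S_0)^++10ch\sqrt N .
\end{equation}

\emph{Taking expectations.} Let $u_i$ be the true outage time in block $i$, and $\hat u_i$ its estimate. Whether block $i$ is played, and with which $p$, is decided before its shift $\omega$ is drawn. Each instant of the block is in spot mode with probability $1-p$. Given the past, $\hat u_i\in[0,h]$ thus has mean $u_i$ and variance at most $h^2/4$.

So $Z=\sum_{i\le n}(\hat u_i-u_i)$ is the final value of a martingale with at most $N$ steps. It satisfies $\E Z=0$ and $\E Z^2\le Nh^2/4$, whence $\E Z^+=\frac12\E|Z|\le h\sqrt N/4$.

The waiting phase contains exactly $S-S_0$ units of outage. So $\sum_iu_i\le U-(S-S_0)$, and $\hat U-S_0\le U-S+Z$. With $h\le2L/N$, inequality \eqref{eq:path} yields
\[
\E Y\le R(c)+c(U-S)^++21cL/\sqrt N .
\]
Since $L+kR(c)=cL$ by Lemma~\ref{lem:root}, \eqref{eq:cost} gives
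\[
\E[\mathrm{Cost}_{\pars}]\le c\,\mathrm{Cost}_{\opt}+21kcL/\sqrt N .
\]
The theorem follows from $\mathrm{Cost}_{\opt}\ge L$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let the scheduler have launch bound $M$ and ratio $c\ge1$, and put $r=(c-1)L/k$. By Lemma~\ref{lem:root} it suffices to prove $r\ge R(c)$. By \eqref{eq:cost}, every trace satisfies
\begin{equation}\label{eq:comp}
\E Y\le r+c(U-S)^+ .
\end{equation}

\emph{Random traces.} Split $[0,D)$ into one or two intervals $J_j$ with rates $\beta_j\in[0,1]$, and divide each into cells. Make each cell of $J_j$ an outage independently with probability $\beta_j$. Let $\bar U=\sum_j\beta_j|J_j|$, and let $y_j$ be the expected on-demand time in $J_j$, over both the trace and the coins. We claim that, as $\varepsilon\to0$,
\begin{align}
\textstyle\sum_jy_j&\le r+c(\bar U-S)^++o(1),\label{eq:l1}\\
\textstyle\sum_j\beta_jy_j&\ge\bar U-S-o(1).\label{eq:l2}
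\end{align}
Since $\E U=\bar U$ and $\operatorname{Var}U\le\varepsilon D$, averaging \eqref{eq:comp} gives \eqref{eq:l1}.

For \eqref{eq:l2}, let $I_C$ indicate that $C$ is an outage, and let $\beta_C=\E I_C$. At most $D-U$ units of work can be done outside outages, so meeting the deadline forces $\sum_CI_CY_C\ge U-S$. Because $\xi_C$ is independent of $I_C$, \eqref{eq:cell} gives
\begin{align*}
\E\sum_C(I_C-\beta_C)Y_C&=\E\sum_C(I_C-\beta_C)(Y_C-\xi_C|C|)\\
&\le2M\varepsilon .
\end{align*}
These two facts prove \eqref{eq:l2}.

\emph{Case $D_0\ge4cS_0$.} Here $S_0=S$ and $D_0=D$. Use a single interval with rate $\beta=\sqrt{S/(cD)}$. Then $\beta\le1$ and $\beta D\ge S$. Combining \eqref{eq:l1} and \eqref{eq:l2} and letting $\varepsilon\to0$,
\[
r\ge D-\frac S\beta-c(\beta D-S)=\big(\sqrt D-\sqrt{cS}\big)^2=R(c).
\]

\emph{Case $D_0<4cS_0$.} Let $J_2$ be the last $D_0/2$ time units and $J_1$ the rest, and set $\beta_1=2S_0/D_0\le1$. Then $\beta_1|J_1|=S$, both when $D\le2L$ and when $D\ge2L$. We use two values of $\beta_2$, with the same cells. The quantity $y_1$ is the same for both, since the scheduler is online.

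With $\beta_2=0$, \eqref{eq:l1} gives $y_1\le r+o(1)$. With $\beta_2=1/(2c)$ we have $\bar U-S=D_0/(4c)$. Put $\lambda=\beta_1/\beta_2=4cS_0/D_0>1$. Then \eqref{eq:l1} and \eqref{eq:l2} read
\begin{align*}
y_1+y_2&\le r+D_0/4+o(1),\\
\lambda y_1+y_2&\ge D_0/2-o(1).
\end{align*}
Subtracting,
\[
D_0/4\le r+(\lambda-1)y_1+o(1)\le\lambda r+o(1).
\]
Hence $r\ge D_0/(4\lambda)=R(c)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
The infimum is $\rho$ by Theorems~\ref{thm:upper} and~\ref{thm:lower}. A fixed deadline is not critical once $K$ is large, so the asymptotic formula follows from \eqref{eq:rho}.

For the comparison, scale to $L=1$ and note that
\[
(B-1)/k=\max\{1/(1+\sqrt K),\,1-S\}.
\]
If $S\ge\frac13$, the first branch of \eqref{eq:R} applies and $D_0^2/S_0\le16/3$. So $R(B)\le1/(3\sqrt K)<1/(1+\sqrt K)$. If $S<\frac13$, then
\[
R(B)\le R(1)=1+2S-2\sqrt{S+S^2}<1-S .
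\]
In both cases $F(B)>0$, so $B>\rho$ by Lemma~\ref{lem:root}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:delay}}]
Scale time so that $L=1$.

(a) Let $a_d(t)=1$ if $t\ge d$ and $a=1$ throughout $[t-d,t]$, and let $a_d(t)=0$ otherwise. This is a trace, and it can be computed online. Let $U_d$ be its outage time. Any schedule with delays does spot work only where $a_d=1$. So the offline cost $O_d$ is at least $1+k(U_d-S)^+$.

Put $N=\lceil d^{-1/2}\rceil$ and $\Delta=3Nd$, and take $d$ so small that $N\ge4$ and $\Delta<S$. Simulate \pars{} on $a_d$ with job length $1+\Delta$ and deadline $D$. Hold an on-demand instance whenever the simulation does. While the simulation is in spot mode, hold a spot instance whenever $a=1$. Stop when the real job is complete.

The simulation has fewer than $3N$ maximal intervals of constant mode. The real scheduler works only when the simulation works, on the same instance type. The converse holds except in the first $d$ time units of each such interval. So at most $\Delta$ work is lost, the real job meets its deadline, and its work costs no more than the simulated work.

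The offline cost of the simulated instance is
\[
1+\Delta+k(U_d-S+\Delta)^+\le O_d+K\Delta .
\]
As $d\to0$ we have $N\to\infty$ and $\Delta\to0$, and $\rho$ is continuous in the job length. Theorem~\ref{thm:upper} now gives (a).

If changeovers are billed, those of on-demand instances add at most $2KNd=o(1)$. Those of spot instances consume slack, so they last at most $S$ in total and add at most $S$. As $O_d\ge1$, the ratio rises by at most $S+o(1)$.

(b) Put $\beta=1/(1+\sqrt K)<S$. Consider two traces, each with an outage on $[0,S)$. The first is available from time $S$ on. From time $S$ on, the second alternates available windows of length $d/\beta$ with outages of length $d^2$. Let $y$ be the expected work that a scheduler does before time $S$. It is the same on both traces.

On the first trace the scheduler pays at least $1+ky$ in expectation. An offline schedule can do $d$ units of on-demand work before time $S$ and the rest on spot, for a cost of $1+o(1)$.

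On the second trace, the scheduler's slack at time $S$ equals the work it has done. Every spot instance that does any work first consumes $d$ units of this slack, and then does at most $d/\beta-d=d\sqrt K$ work. So the expected spot work is at most $y\sqrt K$, and the expected cost is at least $K-ky\sqrt K$.

An offline schedule obtains $1-\beta+o(1)$ work from the windows. Since $\beta<S$, it can do the remainder on one on-demand instance before time $S$. Its cost is $1+k\beta+b+o(1)=\sqrt K+b+o(1)$, where $b=\beta$ if changeovers are billed and $b=0$ otherwise.

A scheduler with ratio $c$ therefore satisfies
\begin{align*}
1+ky&\le c\,(1+o(1)),\\
K-ky\sqrt K&\le c\,(\sqrt K+b+o(1)),
\end{align*}
where the $o(1)$ terms do not depend on the scheduler. Add $\sqrt K$ times the first line to the second. This gives
\[
\liminf_{d\to0}\CR_d\ge\frac{K+\sqrt K}{2\sqrt K+b}\ge\frac{1+\sqrt K}2\Big(1-\frac b{2\sqrt K}\Big).
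\]
Substituting $b=0$ and $b=\beta$ proves the two versions of (b).
\end{proof}

\section{Final Thoughts}
For launch-bounded schedulers in the delay-free model, the optimal competitive ratio is $\rho$ at every price ratio and every deadline. Slack beyond one job length does not lower it, and any fixed positive fraction of slack already gives order $\sqrt K$. Three questions remain open: the best ratio for a prescribed number of launches, the exact limit with changeover delays when $D<2L$ or the delays are billed, and the performance of \pars{} on measured traces.

\end{document}
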